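# Minimum Substring Cover with Two Factors and Few Repetitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-factor case of MINIMUM SUBSTRING COVER. Given a set $S$ of strings of length at most $m$, the task is to find a lightest set $C$ of substrings such that every string of $S$ is a concatenation of at most two strings of $C$. We ask how much of its difficulty is due to repetitions. For proper weight functions, which include cardinality and total length, we give a deterministic polynomial-time algorithm with ratio $\sqrt r\cdot 2^{O(\log^* m)}$, where $r$ is the largest exponent of a substring. On square-free strings this is $2^{O(\log^* m)}$. Neither factor can be dropped. For unit weights, an unbounded alphabet and every sufficiently large fixed $m$, the problem is NP-hard to approximate within $2^{\Omega(\log^* m)}$ even if no string repeats a letter, and within $\Omega(\sqrt m)$ if the strings are unrestricted. We match the last bound with an $O(\sqrt m)$-approximation for proper weights.

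## 1 Introduction

A covering problem on strings can be treated as an abstract covering problem, in which each string is just a list of ways to cover it. This makes general techniques available, but it forgets that the covering elements overlap. Two strings that share a long substring share all of its substrings, and they may be able to agree on a place to cut it. In this paper we measure the value of this structure for a problem of Hermelin, Rawitz, Rizzi and Vialette [12].

Let $\mathcal C(S)$ be the set of nonempty substrings of the strings in $S$. A set $C\subseteq\mathcal C(S)$ is an *$\ell$-cover* of $S$ if each string of $S$ is a concatenation of at most $\ell$ members of $C$. We consider $\ell=2$, where every string is cut into a prefix and a suffix.

> MINIMUM SUBSTRING 2-COVER:
>
> *Instance:* A set of strings $S$ and a positive rational weight function $w$ on $\mathcal C(S)$.
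>
> *Solution:* A 2-cover $C$ of $S$.
>
> *Measure:* $w(C)=\sum_{c\in C}w(c)$.

*Example 1.* The $t^2$ strings $x\,a^cy$ with $0\le c<t^2$ have a 2-cover of size $2t$, formed by the strings $x\,a^i$ and $a^{it}y$ with $0\le i<t$.

*Example 2.* The strings $x_i\,a_{i+1}\cdots a_j\,y_j$ with $1\le i\le j\le t$ repeat no letter. They have a 2-cover of size $O(t\log t)$: cut each string at the number in $[i,j]$ that is divisible by the largest power of two.

We write $n=|S|$ and $m=\max_{s\in S}|s|$. The alphabet is part of the input. The *exponent* of a string is its length divided by its smallest period, and $r$ denotes the largest exponent in $\mathcal C(S)$. Thus $r\le m$, and $r<2$ for square-free strings. Following [12], $w$ is *proper* if no string is lighter than one of its prefixes or suffixes. The unitary function $w(c)=1$ and the length-weighted function $w(c)=|c|$ are proper. Logarithms are binary, and $\log^*m$ is the number of logarithms needed to bring $m$ down to at most $1$.

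Substring covers arose in combinatorics on words [19] and in computational biology [3]. For $\ell=2$, Hermelin et al. obtained the ratio $m-1$ by the local-ratio technique, and the ratio $O(\sqrt m\log n)$ by the rounding method of Hajiaghayi et al. [11]. Their superconstant lower bounds use $\ell=m-1$ and weights that are not proper. For unitary and length weights they proved APX-hardness with $\ell=3$. Later work includes exact methods [7] and bicriteria algorithms for the related tokenization problem [2]. We know of no earlier ratio $o(\sqrt m)$ for square-free strings, and of no superconstant lower bound for unweighted 2-covers.

The two examples suggest a question: *are repetitions the reason that 2-covers are hard to approximate?* For proper weights they are almost the whole reason. Unless P = NP, the best ratio achievable in polynomial time is

- $\Theta(\sqrt m)$ on unrestricted strings;
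- $2^{\Theta(\log^*m)}$ on square-free strings, and more generally whenever $r$ is bounded by a constant.

Between these cases we obtain the ratio $\sqrt r\cdot2^{O(\log^*m)}$. Both lower bounds hold for unit weights, and we do not match the constants in the exponent. Section 2 proves the lower bounds, and also shows that for arbitrary weights the absence of repetitions leaves the problem $m^{\Omega(1)}$-hard. Section 3 solves a combinatorial problem on intervals, which Section 4 uses to round the linear programming relaxation.

The closest ideas come from the interior point problem in differential privacy. Our lower bound builds on the nested construction behind the interior point fingerprinting codes of Bun et al. [5]. The new step doubles the number of labels at the cost of a constant number of exponentiations. Our algorithm replaces positions by dyadic ranks, as in deterministic coin tossing [9] and the TreeLog algorithm [13]. The new difficulty is to keep the total number of selected points nearly linear. A bound of $\widetilde\Theta(2^{\log^*})$ is known for a different task, private quasi-concave optimization [8]. Other borrowed tools are credited where they are used.

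## 2 Approximation Lower Bounds

We first prove hardness for a family of labeling problems, and then encode two of them by strings. We use two published results.

In a *2-to-1 game* we are given a bipartite graph with a probability distribution on its edges. Left vertices take values in $[R]$ and right vertices in $[2R]$. Each edge $(u,v)$ carries a two-to-one map $\pi:[2R]\to[R]$, and is satisfied if $\pi$ maps the value of $v$ to that of $u$.

**Fact 1** ([10, 15]). *For every $\varepsilon>0$ there is an $R$ for which it is NP-hard to distinguish games with an assignment satisfying a $1-\varepsilon$ fraction of the edges from games in which no assignment satisfies more than an $\varepsilon$ fraction.*

For a function on a product space, let $T_{1-\gamma}$ be the operator that resamples each coordinate with probability $\gamma$. If $f$ is Boolean, the influences of $T_{1-\gamma}f$ sum to at most $1/\gamma$.

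**Fact 2** ([18]). *Let $\mu$ be a distribution on a finite set $\Omega\times\Omega$ whose support is a connected bipartite graph, and let $\eta>0$. For all sufficiently small $\gamma,\tau>0$, independently of $R$, the following holds. If $f,g:\Omega^R\to\{0,1\}$ have means at least $\eta$ and $\mathbf E_{\mu^R}[f(x)g(y)]=0$, then some coordinate has influence above $\tau$ on both $T_{1-\gamma}f$ and $T_{1-\gamma}g$.*

This is Theorem 1.14 with Proposition 1.15 of [18], applied to the smoothed functions. Connectivity gives correlation $\rho<1$, and smoothing changes the expectation by at most $\sup_d\rho^d(1-(1-\gamma)^{2d})$, which tends to $0$ with $\gamma$.

A *template* consists of a finite set $\Lambda$ of labels, a finite set of *types* with a rational probability distribution, and a set of *constraints*. A constraint is a relation on $\Lambda$ attached to an ordered pair of types. Two sets $H,H'\subseteq\Lambda$ *satisfy* it if $H\times H'$ meets the relation. Each type comes with a sequence of $B$ *blocks*, which are subsets of $\Lambda$ of size at most $\beta$. The template has *gap $a$* if the following conditions hold.

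- **(T1)** For every constraint, each block of either type satisfies it together with $\Lambda$ on the other side. Moreover, all but at most $B/(4|\Lambda|)$ blocks of the first type can be matched to distinct blocks of the second so that the matched pairs satisfy it.
- **(T2)** Suppose that sets of size at most $a$ are assigned to types of total probability at least $4/5$ on the left, and likewise on the right. Then some constraint between assigned types is violated.

An *instance* of the template is a bipartite multigraph with a probability distribution on each side. Every vertex has a type, and every edge carries a constraint attached to the types of its ends. A *labeling* gives vertices subsets of $\Lambda$. The next reduction follows the pattern of [16, 17].

**Lemma 1.** *For a fixed template with gap $a$, it is NP-hard to distinguish the following cases.*

- *Yes: some labeling satisfies all edges, and its average set size on each side is at most $5\beta$.*
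- *No: every labeling by sets of size at most $a$, defined on at least $0.99$ of each side, violates an edge between labeled vertices.*

*Proof.* Let $\eta=1/|\Lambda|$ and $\Omega=[B]\cup\{\top\}$. At a given type, an index stands for the corresponding block and $\top$ stands for $\Lambda$. Let $\nu$ give probability $\eta$ to $\top$ and be uniform otherwise. The expected size of the resulting set is at most $\beta+1$.

Each constraint has a coupling of $\nu$ with itself that is supported on satisfying pairs and has connected support. To obtain it, give each pair matched in (T1) probability $(1-\eta)(1-\eta/4)/B$, and pair the remaining probability of every index with $\top$. This uses at most $\eta/2$ of the probability of $\top$, and the rest goes to $(\top,\top)$. Choose $\gamma,\tau$ from Fact 2 for all these couplings and for means $2^{-|\Lambda|-1}$. Let $A$ be an integer exceeding the number of types divided by $\gamma\tau$, and let $D=2A$. Take a game from Fact 1, with $\varepsilon$ small in terms of $A$ and $|\Lambda|$.

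A left vertex of our instance consists of a random left vertex $u$ of the game, $D$ independent edges at $u$, a random type, and a string $x\in\Omega^{[R]\times[2]}$. A right vertex consists of a random right vertex $v$, a random type, and a string $y\in\Omega^{[2R]}$. All entries of $x$ and $y$ are drawn independently from $\nu$. Lift the map $\pi$ of each game edge to a bijection $\hat\pi:[2R]\to[R]\times[2]$. Suppose that $(u,v)$ is among the $D$ edges. We join the two vertices by a constraint of their types if $x_{\hat\pi(j)}$ and $y_j$ satisfy it for every $j$.

Suppose an assignment $\sigma$ satisfies a $1-\varepsilon$ fraction of the game. Give a right vertex the set $y_{\sigma(v)}$. Give a left vertex the union of $x_{(\sigma(u),1)}$ and $x_{(\sigma(u),2)}$ if its $D$ edges are satisfied, and give it $\Lambda$ otherwise. This satisfies every edge, with average size at most $2(\beta+1)+D\varepsilon|\Lambda|\le5\beta$.

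Now suppose the No condition fails. A *cloud* is a maximal set of vertices that differ only in their type and string. Call a cloud *good* if at least $0.9$ of it is labeled. On each side the good clouds have probability at least $0.9$. In a good cloud, the types for which at least half of the strings are labeled have probability at least $4/5$. For each such type, take the most probable set and the indicator $f$ of the strings that receive it. Let $J$ be the set of coordinates with influence above $\tau$ on one of the functions $T_{1-\gamma}f$ of the cloud. Then $|J|\le A$.

Consider two good clouds joined through a game edge. By (T2), the chosen sets violate some constraint. No edge with this constraint joins the two corresponding sets of strings. By Fact 2, $\hat\pi$ therefore maps an element of the right set $J$ into the left set $J$.

With probability at least $0.7$, a left cloud is good and more than $A$ of its $D$ edges lead to good clouds. For two of these edges, the projections of the right sets $J$ must then intersect. So this happens for two independent edges at a random $u$ with probability at least $0.7/D^2$. Assign to $v$ a random element of its set $J$. Assign to $u$ the projection, along a random edge, of a random element of the neighbor's set $J$. The expected fraction of satisfied edges is at least $0.7/(DA)^2>\varepsilon$. ∎

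The first encoding uses the repetitions of Example 1.

**Lemma 2.** *For large fixed $q$, unweighted 2-covers of strings of length at most $2q+1$ are NP-hard to approximate within $\Omega(\sqrt q)$.*

*Proof.* Take $\Lambda=\mathbb Z_q$ and a single type whose blocks are the singletons. For each $c\in\{0,\dots,q-1\}$, take the constraint $i+j\equiv c$. This template has $\beta=1$ and gap $a=\lceil\sqrt q\rceil-1$, since $a^2<q$.

Given an instance, create $\lceil N\Pr[u]\rceil$ letters for each vertex $u$, where $N$ is $q$ times the number of vertices. For each edge with constraint $c$, and all letters $\mathtt x,\mathtt y$ of its left and right ends, put $\mathtt x\,\mathtt a^{q+c}\mathtt y$ in $S$.

In the Yes case, take $\mathtt x\mathtt a^i$ for each label $i$ of a left vertex, and $\mathtt a^j\mathtt y$ and $\mathtt a^{j+q}\mathtt y$ for each label $j$ of a right vertex. Those among these strings that lie in $\mathcal C(S)$ form a cover of size $O(N)$.

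Conversely, take a cover of size at most $aN/200$, and split in two each member that is a whole string of $S$. For each vertex, choose the letter that occurs in the fewest members, and label the vertex by the lengths modulo $q$ of their runs of $\mathtt a$. All edges are satisfied, and the average size on each side is at most $a/100$. Discarding the sets larger than $a$ contradicts the No case. ∎

Without repetitions, the only available constraint is equality of positions. In a *list template*, every type has a list $X\subseteq\Lambda$. A constraint between types with lists $X$ and $Y$ asks for a common label in $X\cap Y$.

**Lemma 3.** *For large $L$ there is a list template with $L$ labels, $\beta=O(\log L)$ and gap $a=\lfloor L^{1/6}\rfloor$.*

*Proof.* A random type consists of a list, which contains each label independently with probability $1/4$, and of $B=L^4$ independent uniform tuples of $\beta=\lceil400\ln L\rceil$ labels. The tuples give the blocks. We include the constraint between two types exactly when it meets (T1).

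To prove (T2), let $H,H'$ be the assigned sets, taken to be empty on unassigned types. Put $p_\lambda=\Pr[\lambda\in H]$ and $p'_\lambda=\Pr[\lambda\in H']$. The set $T=\{\lambda:p_\lambda\ge(2a)^{-4}\}$ has size at most $16a^5\le L/2$. Draw two types with the correct marginals as follows. Their tuples are independent, and their lists $X,Y$ are independent outside $T$. Independently for each label of $T$, put it in $X$ alone with probability $1/4$, in $Y$ alone with probability $1/4$, and otherwise in neither.

The constraint is present with probability $1-o(1)$. Indeed, $I=X\cap Y$ has size at least $L/64$ with probability $1-o(1)$, and then with probability $1-o(1)$ every tuple meets $I$. Match tuples that have the same first entry in $I$. For each $\lambda\in I$, the numbers of tuples with this entry on the two sides are independent and identically distributed binomials. The expected sum of their absolute differences is at most $\sqrt{2BL}=o(B/L)$.

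Next we use Bonami's argument [4] to show that $g\mapsto\mathbf E[g(Y)\mid X]$ is a contraction from $L^2$ to $L^4$. This property tensorizes, and it is trivial on a coordinate outside $T$. On a coordinate in $T$, write $g=u+v\chi$ with $\chi$ of mean $0$ and variance $1$. Its image is $u+vZ$, where $Z=-\chi/3$ has mean $0$, variance $1/9$ and $|Z|\le1$. Hence
$$\mathbf E(u+vZ)^4\le u^4+\tfrac19\left(6u^2v^2+4|u||v|^3+v^4\right)\le(u^2+v^2)^2 .$$

Apply this and Hölder's inequality to the probabilities of $\lambda\in H$ given $X$ and of $\lambda\in H'$ given $Y$. We obtain
$$\sum_{\lambda\notin T}\Pr[\lambda\in H\cap H']\le\sum_{\lambda\notin T}p_\lambda^{3/4}(p'_\lambda)^{1/2}\le\frac1{2a}\sum_\lambda\sqrt{p_\lambda p'_\lambda}\le\frac12 .$$
No label of $T$ lies in $X\cap Y$, and both types are assigned with probability at least $3/5$. So with positive probability we find a violated constraint between assigned types. ∎

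With arbitrary weights, lists are easy to encode. For each edge $(u,v)$, take the string $\mathtt x_u\mathtt t_2\cdots\mathtt t_L\mathtt y_v$, whose $L$ inner cuts represent the labels. Give a prefix the weight $\Pr[u]$ if its label is on the list of $u$, treat suffixes likewise, and give all other substrings prohibitive weights. Lemmas 1 and 3 then give hardness $m^{\Omega(1)}$ on strings without repeated letters.

With unit weights we cannot forbid a cut, so we hide it instead. A *scheme* for $\Lambda$ consists of a finite ordered set $Z$, a random *secret* and an independent random *coin*. Both have finite support and rational probabilities. The secret determines a *pivot* $g\in Z$. The secret and the coin together determine

- an *end* $b\ge g$;
- a *mark* $\phi(\lambda)\le b$ for each label $\lambda$;
- a *decoder* $\psi:Z\to\Lambda\cup\{*,\bot\}$.

For every secret, $b$ must be uniformly distributed over $K$ values, where $K$ is a parameter of the scheme. The *left view* of a list $X$ consists of the pivot, together with the end and the marks of $X$ for every value of the coin. The *right view* of a list $Y$ consists of the end and the marks of $Y$ for the actual coin only.

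We use two kinds of scheme, each with a further integer parameter $M$.

- In a *strong* scheme all marks are at least $g$. Every point has *price* $\omega(z)=1/M$, and the *window* is $[g,b]$.
- A *weak* scheme has another integer parameter $\kappa$, and $\psi(g)=\bot$. The price is $1/M$ for $z\ge g$ and $\kappa/M$ for $z<g$. The window runs from the smallest point of the right view to $b$.

The scheme has *error $\delta$* if the following hold for all lists $X$ and $Y$.

- **(S1)** For each secret and label $\lambda$, the possible values of $\phi(\lambda)$ have total price at most $1$.
- **(S2)** For each $z$, given any secret, $\Pr[\psi(z)\in\Lambda]\le\omega(z)$.
- **(S3)** For each $z$, given any left view of $X$, $\Pr[\psi(z)\notin X\cup\{\bot\}]\le\delta\,\omega(z)$.
- **(S4)** Let $z$ be computed from the right view of $Y$ and independent randomness. The probability that $z$ is in the window and $\psi(z)\notin Y\cup\{*\}$ is at most $\delta$.

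Thus a point of the window that both sides can find will usually decode to a label on both lists.

For the next two lemmas, consider strings with digits $0<1<\dots<q<\infty$, indexed by an ordered set. We order them lexicographically, with the largest index most significant. For a string $E$ with digits in $[q]$, let $E\langle y\rangle$ agree with $E$ at the indices $\ge y$ and equal $\infty$ elsewhere. It is strictly increasing in $y$. The *depth* of a string $\zeta$ relative to $E$ is the least $y$ such that $\zeta$ and $E$ agree at all indices $\ge y$. If there is no such $y$, the depth is undefined and $\zeta$ will be decoded as $\bot$.

**Lemma 4.** *For every $K\ge2$ there is a weak scheme for one label with $M=\kappa=1$, error $2/K$ and $K\le|Z|\le2^{2^{O(K)}}$.*

*Proof.* Let $q=2^{K+1}$, and let $Z$ consist of the strings indexed by $[q]$. The secret is a uniform $E\in[q]^q$ with a uniform $s\in[2^K]$, and the coin is a uniform $c\in[K]$. The pivot is the zero string, the mark is $E$, and the end is $E\langle s+2^c\rangle$. A point of depth $y$ decodes to the label if $y\le s$, to $*$ if $s+2^{c-1}<y\le s+2^c$, and to $\bot$ otherwise.

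Conditions (S1) and (S2) are immediate. Given the secret, a point decodes to $*$ for at most one $c$. A left view without the mark reveals nothing about the digit $E_s$. This gives (S3).

If the right view has no mark, the window contains only the end, which decodes to $*$. Otherwise the view consists of $E$ and $e=s+2^c$. A point of depth $y$ in the window decodes to $\bot$ only if $2^{c-1}\le e-y<2^c$. For each $e$ this allows at most one $c$. So, given $E$, it happens for at most $q$ of the $K2^K$ pairs $(s,c)$. ∎

**Lemma 5.** *A weak scheme with error $\delta$ on $q\ge\max\{\kappa,1/\delta\}$ points yields a strong scheme with the same $\Lambda,M,K$ and error $2\delta$ on $(q+2)^q$ points.*

*Proof.* The new points are the strings indexed by $Z$. Add a uniform $E\in[q]^Z$ to the secret and a uniform $\sigma\in[\kappa]$ to the coin. Obtain $E^\sigma$ from $E$ by adding $\sigma$ modulo $q$ to the digits at indices below $g$. The new pivot agrees with $E$ at the indices $\ge g$ and is $0$ elsewhere. The new end is $E^\sigma\langle b\rangle=E\langle b\rangle$, and the new marks are $E^\sigma\langle\phi(\lambda)\rangle$. We decode a string by applying $\psi$ to its depth relative to $E^\sigma$.

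An old mark yields at most $\kappa$ new values if it is below $g$, and one value otherwise. This gives (S1).

The new left view is a function of the old one and $E$. Fix these and a string $\zeta$. Either the depth of $\zeta$ does not depend on $\sigma$ and is not below $g$, or it is below $g$ for one value of $\sigma$ and equals $g$ for the others. Since $\psi(g)=\bot$, the probability $1/\kappa$ in the second case cancels the higher price. This gives (S3). Conditioning on the whole secret gives (S2) in the same way.

Let $y_0$ be the smallest point of the old right view. The new right view is a function of the old one and of the digits of $E^\sigma$ at indices $\ge y_0$. The string $E^\sigma$ is uniform and independent of the old scheme. A guess in the new window has depth at most $b$. Its depth is below $y_0$ with probability at most $1/q\le\delta$. Otherwise its depth is a guess in the old window, computed from the old view and $E^\sigma$. This gives (S4). ∎

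**Lemma 6.** *A strong scheme for $\Lambda$ with parameters $M,K$ and error $\delta$ on $q\ge1/\delta$ points yields a weak scheme for $\Lambda\times\{1,2\}$ with error $3\delta$ on $(q(q+2))^q$ points. Its parameters are $M'=KM$, $K'=K^2$ and $\kappa=K$.*

*Proof.* Identify $Z$ with $[q]$. Take copies $0,1,\dots,q$ of the scheme with independent secrets, and indicate the copy by a superscript. Copy $0$ has one coin, and the other copies share a second, independent coin. Add uniform $\xi_1,\dots,\xi_q\in[q]$ to the secret.

A new point is a sequence of $q$ digits from $[q]\times\{0,\dots,q+1\}$. Digits and sequences are both ordered lexicographically, now with the first entry most significant. The pivot is $G=(G_1,\dots,G_q)$, where $G_i=(g^i,\xi_i)$. Write $\langle i,d\rangle=(G_1,\dots,G_{i-1},d,\dots,d)$ and $j=b^0$. Define
$$\phi(\lambda,1)=\langle\phi^0(\lambda),(1,0)\rangle,\qquad \phi(\lambda,2)=\langle j,(\phi^j(\lambda),q+1)\rangle,\qquad b=\langle j,(b^j,q+1)\rangle .$$
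Marks of the first kind lie below $G$. The other marks and the end lie above $G$, and the end is uniform over $K^2$ values.

For $z\ne G$, let $i$ be the first index at which $z$ differs from $G$, and let $z'$ be the first component of the digit $z_i$. If $z<G$ and $i\le j$, decode $z$ as $\psi^0(i)$, tagging labels with $1$. If $z>G$ and $i=j$, decode it as $\psi^i(z')$, tagging labels with $2$. Decode all other points as $\bot$.

A mark of the first kind has at most $M$ values, each of price $1/M$. A mark of the second kind has at most $KM$ values, each of price $1/(KM)$. This gives (S1).

Split a list into its two parts. The new left view is a function of $\xi$, the left view of the first part in copy $0$, and the left views of the second part in the other copies. These data determine $G$, and hence $i$ and $z'$. For $z<G$, conditions (S2) and (S3) follow from copy $0$. For $z>G$ they follow from copy $i$, with an extra factor $1/K$ for the independent event $j=i$.

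The new right view is a function of the right views in copies $0$ and $j$ and of $G_1,\dots,G_{j-1}$. Let $z$ be a guess in the window. There are three cases.

1. The guess agrees with $G$ in its first $j$ digits. This requires guessing $\xi_j$, and has probability at most $1/q\le\delta$.
2. We have $i\le j$ and $z<G$. Then $z$ lies between a mark of the first kind and $G$, so $i\in[g^0,b^0]$. Also $i$ is the first index at which $z$ differs from $G_1,\dots,G_{j-1}$, or $j$ if there is none. It is therefore a guess for copy $0$, computed from the right view of that copy and independent randomness.
3. We have $i\le j$ and $z>G$. Then $z\le b$ forces $i=j$ and $z'\in[g^j,b^j]$. Given copy $0$, the first component of $z_j$ is a guess for copy $j$, computed from its right view and independent randomness.

Each case contributes at most $\delta$ to the probability in (S4). ∎

**Lemma 7.** *For large fixed $L=2^t$ there is an $m$ with $\log^*m=O(t)$ such that unweighted 2-covers of strings of length at most $m$ without repeated letters are NP-hard to approximate within $\Omega(L^{1/6}/\log L)$.*

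*Proof.* Apply Lemma 4 with $K=4\cdot12^t$, and then Lemma 5. Next apply Lemmas 6 and 5 in turn, $t$ times each. The size conditions hold throughout, since $K\le|Z|$ in any scheme. We obtain a strong scheme for $L$ labels with error $\delta\le1/L$, on a set $Z=[q]$ with $\log^*q=O(t)$.

Take an instance of the template of Lemma 3. For each left vertex $u$ and each left view $V$ of its list, create $\lceil N\Pr[u]\Pr[V]\rceil$ letters. For each right vertex $v$ and each right view $V$ of its list, create $\lceil NM\Pr[v]\Pr[V]\rceil$ letters. Here $N$ is $L$ times the number of pairs of a vertex and a view. For each edge, each outcome of the scheme, and all letters $\mathtt x,\mathtt y$ of the resulting two views, put
$$\mathtt x\,\mathtt t_{g+1}\cdots\mathtt t_b\,\mathtt y$$
in $S$. Its inner cuts correspond to the points of $[g,b]$. Since $\mathtt x$ determines $g$ and $\mathtt y$ determines $b$, a proper prefix or suffix determines its point.

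In the Yes case, intersect the set of each vertex with its list. For each of its letters, take the prefixes or suffixes at all the marks of these labels that appear in the view. By (S1), this gives a cover of size $O(NM\log L)$.

Conversely, take a cover of size at most $\alpha NM$, where $\alpha=a/1000$, and split the members that are whole strings. For each vertex and view, choose the letter that occurs in the fewest members. This defines sets of points $P_u$ and $P_v$, which are functions of the views, with $\mathbf E|P_u|\le2\alpha M$ and $\mathbf E|P_v|\le2\alpha$. For every outcome and every edge, the two sets have a common point in $[g,b]$.

Draw an outcome, and label each vertex by the labels to which its points decode. Let $X_u$ and $Y_v$ denote the lists. Discard $u$ if it has more than $a$ labels, or if one of its points decodes outside $X_u\cup\{\bot\}$. Discard $v$ if $|P_v|>a$, or if one of its points in the window decodes outside $Y_v\cup\{*\}$. By (S2)–(S4), the expected discarded probability on the two sides together is at most
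$$4\alpha/a+2\alpha\delta+a\delta\le0.01 .$$
Fix an outcome that meets this bound. On each remaining edge, the common point decodes to a label in $X_u\cap Y_v$. This contradicts the No case. ∎

Choosing the largest admissible $q$ in Lemma 2 and $t$ in Lemma 7, we obtain the main result of this section.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large fixed $m$, MINIMUM SUBSTRING 2-COVER with unit weights, an unbounded alphabet and strings of length at most $m$ is NP-hard to approximate*

- *within $c\sqrt m$;*
- *within $2^{c\log^*m}$, even if no string contains a letter twice.*

Since $r\le m$, the first item also gives hardness $\Omega(\sqrt r)$ for every large fixed bound $r$ on the exponent.

## 3 Common Points on Lines

In this section we solve the problem that will remain once the letters have been removed. Assume $m\ge2$, and put $h=\log^*m$.

An *arc* is an object $e$ with a nonempty interval of integers $(a,b]$, where $0\le a<b\le m$. Different arcs may have the same interval. A *path* is a sequence of arcs whose intervals are consecutive. The endpoints of these intervals are its *breakpoints*, and its *span* is the closed interval from the first breakpoint to the last. An *alternation* of two sets of integers is a strictly increasing sequence taken from them in turn. An alternation of two paths is one of their sets of breakpoints.

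A *choice* is a pair $(e,c)$ with $c$ in the interval of $e$. A set of choices *serves* two paths if it contains choices $(e,c)$ and $(e',c)$ with $e$ on the first path and $e'$ on the second.

We are given arc-disjoint paths, called *lines*, with $W$ arcs in total. We want few choices that serve all pairs of subpaths with a long alternation.

The *top* of an interval is its unique element divisible by the largest power of two. The exponent of this power is the *rank* of the interval. Adjacent intervals have different ranks.

Read a path $Q$ from left to right, and call an arc a *record* if its rank exceeds all earlier ranks. Two consecutive records $e,e'$ form a *derived arc* $(e,e')$ with interval $(\operatorname{rank}e,\operatorname{rank}e']$. These arcs form the *derived path* $Q^\rightarrow$. The choice $((e,e'),i)$ *stands for* $(e',c)$, where $c$ is the first multiple of $2^i$ in the interval of $e'$. We define $Q^\leftarrow$ symmetrically, reading from right to left. Deriving replaces the bound $m$ by $\lfloor\log m\rfloor$.

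**Lemma 8.** *Let paths $P,P'$ have an alternation of length $k$, and suppose that the tops of their arcs do not serve them. Then there are a direction and consecutive terms $z_1,\dots,z_{k'}$ of the alternation, with $k'\ge k/2$, that have the following property.*

*Let $Q,Q'$ be subpaths of $P,P'$ that lie between $z_1$ and $z_{k'}$, and suppose that $l\ge6$ of these terms lie in both spans. Then the derived paths of $Q,Q'$ in that direction have subpaths with an alternation of length $l-2$. Any choices that serve these subpaths stand for choices that serve $P,P'$.*

*Proof.* Let $t_j$ and $\rho_j$ be the top and rank of $(z_j,z_{j+1}]$, for the moment in the whole alternation. If $\rho_{j-1}<\rho_j>\rho_{j+1}$, then $t_j$ is the top of both $(z_{j-1},z_{j+1}]$ and $(z_j,z_{j+2}]$. One of these intervals is a union of arcs of $P$, and the other is a union of arcs of $P'$. So $t_j$ is the top of an arc on each path, contrary to the assumption.

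The ranks therefore first decrease and then increase. Keep the longer monotone part and renumber its terms. By symmetry, assume that its ranks increase to the right.

Let $z_a,\dots,z_b$ be the $l$ terms in both spans. For $a+2\le j\le b$, the top of $(z_{j-2},z_j]$ is $t_{j-1}$. On whichever of $Q,Q'$ has the term $z_j$, the arc containing $t_{j-1}$ is a record of rank $\rho_{j-1}$. These ranks give an alternation of the derived paths.

Restrict each derived path to the part between its first and last terms. A coordinate $i$ that lies in an arc of both parts exceeds $\rho_{a+2}$. There is no multiple of $2^i$ in $(z_1,z_{a+3}]$. On both paths, the choice with coordinate $i$ thus stands for the first multiple of $2^i$ after $z_{a+3}$. ∎

After $h$ applications of Lemma 8 no long alternation can remain. However, deriving all subpaths at every stage would create too many arcs. We derive only certain subpaths, and use a potential to bound the part of the alternation that is lost.

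We need a form of heavy path decomposition [21]. In a rooted forest, the *class* of a node is $\lfloor\log s\rfloor$, where $s$ is the size of its subtree. The nodes of class $j$ form vertical paths, called *heavy paths*, of at most $2^j$ nodes each. A root path meets at most one heavy path of each class. A forest with $W$ nodes has at most $W/2^j$ heavy paths of class $j$.

**Lemma 9.** *In polynomial time one can construct families $\mathcal R_0,\dots,\mathcal R_h$ of paths, called routes, and further paths, called segments, all with potentials $\pi\ge1$, such that:*

1. *$\mathcal R_0$ consists of the lines, and their potentials are $2^{O(h)}$.*
2. *For $t<h$, every subpath of a route $R\in\mathcal R_t$ is a concatenation of segments of total potential at most $20\pi(R)$. Each nonempty derived path of such a segment $Q$ is a route of $\mathcal R_{t+1}$ with potential at most $4\pi(Q)$.*
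3. *The arcs of $\mathcal R_t$ are $t$ times derived, and the routes contain $2^{O(h)}W$ distinct arcs in total.*

*Proof.* Put $b_0=2^{16}$, $b_{g+1}=2^{b_g/8}$, $N_g=2^{hb_g}$ and $N_{-1}=1$. Let $G\ge0$ be least with $N_G\ge m$. Then $G\le h$.

At each stage we keep a collection of *base lines*. A base line of *type* $g$ is a path with $s\le N_g$ arcs. Its *mass* is $\lceil s^{1/b_g}\rceil\le2^h$.

A route or segment $Q$ of type $g$ comes with a partition into *pieces*. Each piece is a subpath of a specified base line of type $g$, and inherits the mass of that base line. Let $\mu(Q)$ be the total mass of the pieces, and put
$$\pi(Q)=A_g\,\mu(Q)^{1/\log b_g},\qquad A_0=1,\qquad A_{g+1}=2A_g2^{h/\log b_g}.$$
A path of type $g$ with one piece has potential at most $A_{g+1}/2$. Since $\sum_g1/\log b_g<1$, we have $A_{G+1}=2^{O(h)}$. At stage $0$, each line is a base line of type $G$ and a route with one piece. This gives item 1.

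*Block segments.* For a base line of type $g$ and each $-1\le f\le g$, cut the base line into *$f$-blocks* of $N_f$ arcs, of which the last may be shorter. For $f\ge0$, regard each $f$-block as a base line of type $f$.

Among the intervals of a sequence of $s$ objects, there are $O(s\log 2s)$ such that every interval is a concatenation of at most two of them [1]. They are the singletons and the intervals that start or end at the midpoint of a dyadic interval and stay inside it. Apply this to the full $(f-1)$-blocks inside each $f$-block. The resulting paths are the *block segments* of type $f$. Each has one piece, whose base line is the $f$-block.

Every subpath of the base line consists of at most two runs of full $(f-1)$-blocks for each $0\le f\le g$, with each run inside one $f$-block. It is therefore a concatenation of at most four block segments of each type.

*Inner segments.* Let $R$ be a route of type $g$ with several pieces, and write $b=b_g$. A sequence of pieces of total mass $\mu$ can be cut greedily into at most $2b$ parts, each of which is a single piece or has mass at most $\mu/b$. Indeed, any two consecutive greedy parts have total mass above $\mu/b$. Recursing gives a tree whose leaves are the pieces of $R$. An internal node at depth $i$ has mass at most $\mu(R)/b^i$.

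The *inner segments* of $R$ are the runs of consecutive children of an internal node. Every interval of pieces is a concatenation of inner segments, at most two from each depth. Since the nodes of one depth are disjoint,
$$\sum_{Q\text{ inner}}\mu(Q)^2\le\sum_{i\ge0}(2b)^2\mu(R)^2b^{-i}\le8b^2\mu(R)^2.\tag{1}$$

A subpath of $R$ consists of an interval of whole pieces and at most two subpaths of pieces. If $R$ has one piece, we use only the latter description. An inner segment from depth $i$ has potential at most $2^{-i}\pi(R)$, so the whole pieces contribute at most $4\pi(R)$. A block segment of type $g$ on the base line of a piece has potential at most $\pi(R)$. One of type $f<g$ has potential at most $A_{f+1}/2\le2^{f-g}\pi(R)$. The other two parts thus contribute at most $16\pi(R)$. This proves the first claim of item 2.

*The next stage.* Fix a direction and an $f$-block with $s$ arcs. Consider the derived arcs $(e,e')$ in which $e'$ is the first arc of larger rank after $e$ in the block. There are fewer than $s$ of them. They form a forest, in which the parent of $(e,e')$ is $(e',e'')$. The heavy paths of these forests, over all blocks with $f\ge0$ and both directions, become base lines of type $f$ at the next stage.

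With $b=b_f$, the heavy paths that meet one vertical path have total mass at most
$$\sum_{j\le\log s}\lceil2^{j/b}\rceil\le\frac{2s^{1/b}}{1-2^{-1/b}}\le4b\,s^{1/b}.$$

Now let $Q$ be a segment of type $f$. The derived arcs of $Q$ with both ends in one piece form a vertical path in the forest of that piece's base line. We split this vertical path along the heavy paths. Every other derived arc is called a *bridge*, and at most one bridge enters each piece. We make each bridge a base line of type $f$ with one arc.

Each nonempty derived path of $Q$ thereby becomes a route of type $f$ and mass at most $5b\,\mu(Q)$. These are the routes of the next stage. Since $(5b)^{1/\log b}\le4$, item 2 follows.

*Counting.* A base line with one arc produces no derived arcs of its own, so we may count the bridges separately. Give each arc of any other base line of type $g$ the weight $2^g$. Its blocks, derived in two directions, multiply this weight by at most $4$. Over all stages these base lines therefore have $W'=2^{O(h)}W$ arcs. They have $O(W'hb_f/N_{f-1})$ block segments of type $f$.

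Every route after stage $0$ descends from a block segment, through derived paths and inner segments, all of the same type $f$. By (1), one stage multiplies the sum of the squared masses of these descendants by at most $2\cdot25b_f^2\cdot8b_f^2\le b_f^5$. Over all stages, their squared masses sum to at most $2\cdot4^hb_f^{5h}$. This bounds both their number and the number of their bridges.

For $f\ge1$ we have $b_f^{5h+1}\le N_{f-1}$, and $b_0$ is a constant. Each of the $G+1$ types thus contributes $2^{O(h)}W$ routes and bridges. This proves item 3 and the bound on the running time. ∎

**Theorem 2.** *There is a constant $c$ such that, given lines with $W$ arcs and breakpoints in $[0,m]$, one can compute in polynomial time $2^{O(h)}W$ choices that serve every pair of subpaths with an alternation of length at least $2^{ch}$.*

*Proof.* Choose the top of every arc of every route, and translate these choices back to stage $0$. We show by downward induction on $t$ that the choices of stage $t$ and later serve any subpaths of routes $R,R'\in\mathcal R_t$ with an alternation of length
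$$k\ge2^{16(h-t+1)}\pi(R)\pi(R').$$
For $t=h$ all breakpoints lie in $\{0,1\}$, so there is nothing to prove.

Let $t<h$, and suppose that the tops do not serve the pair. Take the terms given by Lemma 8, and trim each path to its own first and last terms among them. At least $k/2-2\ge k/4$ terms lie in both spans. Decompose both paths by Lemma 9. Averaging over the segments of the first path and then over those of the second, we find segments $Q,Q'$ whose spans share
$$l\ge\frac k4\cdot\frac{\pi(Q)}{20\pi(R)}\cdot\frac{\pi(Q')}{20\pi(R')}\ge2^{16(h-t)}\cdot16\,\pi(Q)\pi(Q')+2$$
terms. Their derived paths are routes of potentials at most $4\pi(Q)$ and $4\pi(Q')$. Lemma 8 and the induction hypothesis complete the step. The case $t=0$ gives the theorem. ∎

## 4 Linear Program Rounding

We now assume that $w$ is proper. The fractional optimum is used only to find a small set of prefixes and suffixes that alternate many times along each string. We then reduce the rest of the problem to Theorem 2.

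Strings of length one belong to every cover, and we set them aside. We seek sets $P$ and $Q$ of nonempty prefixes and suffixes with $S\subseteq PQ$, and pay $w(P)+w(Q)$. A 2-cover gives such a pair of at most four times its weight, since a string that is used whole can be split into two strings that are no heavier.

Let $N$ be the number of nonempty proper prefixes and suffixes. Try every value $\theta$ for the largest weight in an optimal pair, and discard all heavier candidates. Replace each weight $w$ by the least power of two that is at least $\max\{1,Nw/\theta\}$. For the right $\theta$ this loses a factor of at most $3$. The weights are still proper, and are now powers of two of size at most $2N$. Solve the relaxation
$$\min\ \sum_pw(p)x_p+\sum_qw(q)y_q\qquad\text{s.t.}\quad\sum_{pq=s}\min\{x_p,y_q\}\ge1\ \ \forall s\in S,\qquad x,y\ge0,$$
and call its value LP.

We remove the weights by duplication. The *red forest* has a node $(p,j)$ of mass $x_p$ for every remaining prefix $p$ and every residue $j$ modulo $w(p)$. Its parent is $(p^-,j\bmod w(p^-))$, where $p^-$ is $p$ without its last letter. The *blue forest* is defined in the same way from suffixes. The total mass of the two forests is LP.

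A *demand* consists of a string $s\in S$ and two residues $j,j'$ modulo the largest weight. It has a red root path, given by the prefixes of $s$ and by $j$, and a blue root path, given by the suffixes of $s$ and by $j'$. Its *cuts* are the positions in $s$ at which both paths have a node. A set of nodes *serves* the demand if it contains both nodes of some cut.

Suppose that a set of nodes serves all demands. For uniformly random $j,j'$, keep the prefixes and suffixes whose nodes for these residues are in the set. They form a feasible pair whose expected weight is the number of nodes, and we can try all $j,j'$. So it suffices to serve all demands with few nodes.

**Lemma 10.** *For every $k$ one can mark at most $2k\cdot\mathrm{LP}$ nodes so that each demand is either served by them or has an alternation of $k$ cuts with red and blue marks.*

*Proof.* Put $\epsilon=1/(2k)$, and visit each forest from the leaves up. Mark a node if its subtree, without the subtrees of previously marked nodes, has mass at least $\epsilon$. There are at most $\mathrm{LP}/\epsilon$ marks, and every vertical path of mass at least $\epsilon$ contains one.

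If a demand is not served, each term $\min\{x_p,y_q\}$ of its constraint is below $\epsilon$. Its cuts then contain $k$ disjoint intervals on which these terms sum to a value in $[\epsilon,2\epsilon)$. Each interval contains marks of both colors. ∎

Lemma 10 already gives the ratio $O(\sqrt m)$, by a difference cover as in [6] and Example 1. Take $k=3$ and $t=\lceil\sqrt m\rceil$. Select the ancestors of each red mark at distances $0,\dots,t-1$, and those of each blue mark at distances $0,t,\dots,t^2$. A demand not served by the marks has a blue mark at some cut $b$ and a red mark at some cut $a>b$. Write $a-b=it+i'$ with $0\le i'<t$. Both nodes of the cut $b+it=a-i'$ are selected.

To do better, we first replace forests by *chains*, meaning subsets of root paths.

**Lemma 11.** *Given a forest with $W$ nodes and at most $m$ nodes on each root path, one can find chains of total size $O(W)$ with the following property. Whenever a vertical path is partitioned into $k$ nonempty intervals, some chain meets $\Omega(\sqrt{k/h})$ of them.*

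*Proof.* Call a node *large* if its subtree has at least $m$ nodes, and call the highest node of a heavy path its *head*. Take the following chains:

- all heavy paths;
- the root paths of the lowest large nodes, of which there are at most $W/m$;
- for each head of class $j$, the heads of classes $j$ to $j+2^{j/2}$ on its root path.

Their total size is $O(W)+\sum_jW2^{-j}(1+2^{j/2})=O(W)$.

Split the classes up to $\log m$ into $O(h)$ groups of the form $[j,j+2^{j/2}]$. This splits the given path into its large nodes and $O(h)$ further parts, one for each group. Some part meets $k'=\Omega(k/h)$ intervals. The large nodes lie on one chain, so assume that this part belongs to a group.

Suppose that $t$ of the intervals contain a head within this part. All these heads lie on the chain of the lowest one. The other intervals form at most $t+1$ runs, each inside one heavy path. So some chain meets at least $\max\{t,(k'-t)/(t+1)\}=\Omega(\sqrt{k'})$ intervals. ∎

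We use Lemma 11 as follows. Suppose that a red and a blue root path have an alternation of length $k$. Partition the red path at the blue terms, and pass to a red chain. Keeping every second interval that it meets makes the inequalities strict. Then do the same for the blue path. This gives a red and a blue chain with an alternation of length $\Omega(k^{1/4}/h)$, all of whose terms lie on the two original paths.

The exponent $r$ enters only through the next lemma. It combines minimizers [20], which are also used for synchronizing sets [14], with a difference cover. For an integer $\tau\ge1$, divide the cuts of a string into *blocks* of $2\tau$ consecutive cuts, of which the last may be shorter.

**Lemma 12.** *For every $\tau$ there is a random rule that keeps some cuts of each string in $\mathcal C(S)$, with the following properties.*

1. *The expected number of kept cuts in a block is $O(\sqrt r)$.*
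2. *For every outcome, if a string of length $10\tau$ occurs in $p$ and in $q$, then one of its cuts is kept in both occurrences.*

*Proof.* Order the strings of length $\tau$ in $\mathcal C(S)$ uniformly at random. In each window of length $2\tau$, take the leftmost occurrence of the smallest substring of length $\tau$, and call its starting cut a *minimizer*. In a block with $u>0$ minimizers, keep the first $\lceil\sqrt u\rceil$, the last $\lceil\sqrt u\rceil$, and every $\lceil\sqrt u\rceil$-th.

The minimizer changes between consecutive windows only if the first or last substring of length $\tau$ in their union is smallest in that union. Equal substrings of length $\tau$ at distance $d$ give exponent at least $(\tau+d)/d$, so $d>\tau/r$. The union thus contains at least $\tau/r$ different substrings of length $\tau$, and a change has probability at most $2r/\tau$. At most $3\tau$ windows can contribute to a block, so $\mathbf Eu\le1+6r$. Concavity gives item 1.

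For item 2, number the cuts of the common string from $0$ to $10\tau$. The minimizers of $p$ and $q$ coincide on $[\tau,8\tau]$, and there is one in $[4\tau,5\tau]$. The blocks $I$ of $p$ and $J$ of $q$ that contain it lie in $[\tau,8\tau]$ and have equal lengths. Let them contain $u_I$ and $u_J$ minimizers, and assume without loss of generality that $u_I\le u_J$.

Suppose that $I\cap J$ is a final part of $I$ and an initial part of $J$; the other case is symmetric. The first $\lceil\sqrt{u_J}\rceil$ minimizers of $J$ either include the last minimizer of $I$, or are at least $\lceil\sqrt{u_I}\rceil$ consecutive minimizers of $I$. In both cases one of them is kept in $I$. ∎

Apply Lemma 11 to the two forests of marked nodes, in which the parent of a mark is its nearest marked ancestor. Each resulting chain $\Gamma$ is a set of cuts of the string $p_\Gamma$ spelled by its lowest node. The root path of that node identifies cuts of $p_\Gamma$ with nodes of the original forest.

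For $a\in\Gamma$ and $i\ge0$, to *buy* $(a,i)$ means to select the nodes at all cuts of $p_\Gamma$ that are kept for $\tau=2^i$ and lie within distance $22\cdot2^i$ of $a$. A purchase involves $O(1)$ blocks, so its expected cost is $O(\sqrt r)$.

Build nested nets on each chain. Let $M_0=\Gamma$. For $1\le i\le\lceil\log m\rceil$, let $M_i$ be a maximal subset of $M_{i-1}$ with pairwise distances at least $2^i$. The pairs $(a,i)$ with $a\in M_i$ form a tree, in which the parent of $(a,i-1)$ is a nearest point of $M_i$. The level-$i$ ancestor of a point lies at distance less than $2\cdot2^i$ from it.

Call $(a,i)$ *active* if $M_i$ has another point within distance $256\cdot2^i$ of $a$. Of two such points, at least one is absent from $M_{i+9}$, where we take the nets beyond the last to be empty. Each absent point has $O(1)$ such neighbors in $M_i$. The number of active pairs is therefore $O(\sum_i|M_i\setminus M_{i+9}|)=O(|\Gamma|)$. We also have:

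$(*)$ If $a,a'\in\Gamma$ and $4\cdot2^i\le|a-a'|\le128\cdot2^i$, then the level-$i$ ancestor of $a$ is active.

**Lemma 13.** *Buy all active pairs. Suppose that a demand has an alternation of length $k$ on a red and a blue chain, where $k$ exceeds a sufficiently large constant, and that it is not served. Then there are a point of each chain and an interval of levels with the following properties.*

1. *The levels of the active ancestors of the two points have an alternation of length $\Omega(k)$ inside the interval.*
2. *For every level $i$ in the interval, buying the level-$i$ ancestors of both points serves the demand.*

*Proof.* Drop the first and last terms. Between the remaining terms, the strings of both chains agree with the string of the demand, and their nodes are the demand's nodes. Keep every eleventh term. We obtain an alternation $z_1<z_2<\cdots$ whose gaps $d_j=z_{j+1}-z_j$ exceed $10$. Define $i_j$ by $10\cdot2^{i_j}\le d_j<20\cdot2^{i_j}$.

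Suppose that $d_{j-1},d_{j+1}\le4d_j$ for some $j$. Apply $(*)$ to $z_j,z_{j+2}$ and to $z_{j+1},z_{j-1}$. The level-$i_j$ ancestors of $z_j$ and $z_{j+1}$ are both active. The substring of length $10\cdot2^{i_j}$ that starts at $z_j$ lies within distance $22\cdot2^{i_j}$ of both. By Lemma 12 the demand is served, a contradiction.

Every interior gap thus has a neighbor that is more than four times as large. Moving away from a smallest gap, each gap from the second step onward is more than four times the preceding one. So there are $\Omega(k)$ consecutive terms whose gaps grow in this way in one direction. Renumber them $z_1,z_2,\dots,z_l$ in that direction, and renumber $d_j$ and $i_j$ accordingly. The $i_j$ are then strictly increasing.

For $j\ge2$, the term $z_{j+1}$ has the color of one of $z_1,z_2$, and its distance from that point lies in $[d_j,4d_j/3]$. By $(*)$, the level-$i_j$ ancestor of that point is active. This gives item 1 for the points $z_1,z_2$ and the interval $[i_2,i_{l-1}]$.

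For $i$ in this interval, consider the substring of length $10\cdot2^i$ that starts at $z_1$ in the chosen direction. It is common to both chains, and it lies within distance $22\cdot2^i$ of both level-$i$ ancestors. Lemma 12 gives item 2. ∎

We can now state the main result of this section.

**Theorem 3.** *For proper weight functions, MINIMUM SUBSTRING 2-COVER can be approximated in deterministic polynomial time within a factor of*
$$\min\left\{O(\sqrt m),\ \sqrt r\cdot2^{O(\log^*m)}\right\}.$$

*Proof.* The first bound was shown after Lemma 10. For the second, take $k=2^{c'h}$ in Lemma 10, with $c'$ a large constant, and select the marks. Form the chains and their nets, and buy all active pairs. There are $O(k\cdot\mathrm{LP})$ of them.

Apply Lemma 11 again, now to the forests of active pairs. Turn each resulting chain into a line whose breakpoints are the levels of its pairs. A choice $(e,i)$ on this line means buying the level-$i$ ancestor of the pair at the lower end of $e$. The lines have $O(k\cdot\mathrm{LP})$ arcs in total.

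Consider a demand that is not yet served. By Lemmas 10, 11 and 13, followed by Lemma 11 again, it has an alternation of length $\Omega(k^{1/16}/h^2)$ on a red and a blue line. For large $c'$ this is at least the bound $2^{ch}$ of Theorem 2. Restrict each line to the part between its first and last terms. By item 2 of Lemma 13, choices that serve these two subpaths serve the demand. Theorem 2 therefore serves all remaining demands with $2^{O(h)}\cdot\mathrm{LP}$ purchases.

The list of purchases does not depend on the random orders of Lemma 12. If it involves $B$ blocks, counted with multiplicity, and these contain $U$ minimizers, then it selects $O(\sqrt{BU})$ nodes. The proof of Lemma 12 bounds $U$ by $B$ plus a sum of indicators with expectation $O(rB)$. Each indicator says that a given string is the smallest in a given set.

Fix each order one string at a time, starting from the smallest. The conditional expectations of these indicators are easy to compute, so we can deterministically achieve $U=O(rB)$. The number of selected nodes is then $\sqrt r\cdot2^{O(h)}\cdot\mathrm{LP}$. ∎
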